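# Iterated-Logarithm Lower Bounds for Joint Image Recovery Based on Spatially Varying Generalised Gaussian Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chouzenoux, Corbineau, Pesquet and Scrivanti recover an image together with the shape and scale maps of a generalised Gaussian prior. Their convergence analysis rests on the Kurdyka–Łojasiewicz (KŁ) property. We determine how weak this property can be for their objective, before its coupling term is smoothed. Write $\ln_k$ for the $k$-fold logarithm. Firstly, on $n$ pixels, $1/\ln_{5n}(1/s)$ is always a desingularising function. Secondly, suppose that $1$ is interior to the range of the shape parameter and that the total variation weights exceed fixed thresholds. For every $k$, we construct an operator and data on $O(k)$ pixels, with a saddle point at which every desingularising function is at least $c/\ln_k(1/s)$. The worst-case number of logarithms is therefore linear in the number of pixels. On the same instances, their algorithm with exact steps, started at a suitable point, has error of order $1/\ln_k\ell$ after $\ell$ iterations.

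**Keywords:** Space-variant regularisation; Kurdyka–Łojasiewicz inequality; Alternating minimisation; Convergence rate; O-minimal structure

## 1 Introduction

Penalties of the form $\sum_i|x_i|^p$ are a standard tool for ill-posed problems in imaging [2]. In [3], the exponent was allowed to depend on the coordinate, and in [4] a map of exponents was estimated from local image statistics. Chouzenoux et al. [1] went further and made the exponents unknowns of the minimisation problem. They derived a joint objective $\Theta$, obtained its KŁ property from an o-minimal structure containing the exponential, and proposed the block method P-SASL-PAM. Their convergence theorem is applied after a smoothing of the coupling term, and it gives no rate.

In the KŁ framework [5], rates come from the desingularising function. When it is a power, the objective has a *KŁ exponent*, and descent methods converge at least at a polynomial rate [6]. Calculus rules for exponents were developed in [7, 8], and worst-case exponents for deep matrix factorisation were studied in [9]. With a fixed map of exponents, $\Theta$ is locally definable in a polynomially bounded structure [10], so a KŁ exponent exists. One may hope that this survives joint estimation.

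The closest negative results known to us concern the exponential cone. In [11], the authors exhibited a feasibility problem with a logarithmic error bound and no Hölderian one. In [12], a rate bound of order $1/\ln\ell$ was derived for alternating projections in this setting. Both involve a single logarithm. In the other direction, the growth theorem of [13] implies that finitely many logarithms suffice for any function definable in $\mathbb R_{\mathrm{an},\exp}$, without bounding their number.

This work makes three contributions, all for the unsmoothed objective of [1].

(i) At every point of the domain of every instance, $5n$ logarithms suffice (Theorem 1).

(ii) Under Assumption 1 on the hyperparameters, there are instances with $O(k)$ pixels that need $k$ logarithms at a saddle point (Theorem 2). For the shape range $[0,3]$ of [1] and unit weight on the variation of the shape map, $32k+21$ pixels are enough. In particular, a KŁ exponent need not exist.

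(iii) On these instances, for all admissible step sizes and prescribed metrics, some exact P-SASL-PAM sequence converges at the rate $1/\ln_k\ell$ (Theorem 3).

The mechanism comes from estimating the exponents. At $p=1$, the derivative of $x^p$ with respect to $p$ is $x\ln x$. Each segment of the shape map thus imposes an entropy equation on its pixels, and three such equations can encode one exponential.

Section 2 recalls the model and the algorithm. The upper bound is proved in Section 3. The instances are built in Section 4, and the iterates are analysed in Section 5. Section 6 discusses the scope of the results.

## 2 Model Formulation

### 2.1 Variational Model

Let $\zeta=(x,p,\beta)\in(\mathbb R^n)^3$ and
$$f(x)=\frac{\|y-Kx\|^2}{2\sigma^2},\qquad q(\zeta)=\sum_i|x_i|^{p_i}e^{-p_i\beta_i},\qquad g(p)=\ln\Gamma(1+1/p),$$
with $g(0)=+\infty$. The objective of [1, Section 2.3] is
$$\Theta(\zeta)=f(x)+q(\zeta)+\sum_i\Big(g(p_i)+\iota_{[a,b]}(p_i)+\beta_i+\frac{(\beta_i-\mu_\beta)^2}{2\sigma_\beta^2}\Big)+\lambda_1\mathrm{TV}(p)+\lambda_2\mathrm{TV}(\beta).\tag{1}$$
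Here $0\le a<b$, $\iota$ is the indicator function, and TV is the isotropic discrete total variation. On an image with one row, $\mathrm{TV}(p)=\sum_{i<n}|p_{i+1}-p_i|$. We write $\Theta_0$ for (1) without its indicator and TV terms.

### 2.2 The Algorithm

With exact proximal steps, P-SASL-PAM reads
$$\begin{aligned}
x^{\ell+1}&\in\operatorname*{argmin}_x\ q(x,p^\ell,\beta^\ell)+\langle\nabla f(x^\ell),x\rangle+\tfrac1{2\gamma_0}\|x-x^\ell\|_{A_\ell}^2,\\
p^{\ell+1}&=\operatorname*{argmin}_p\ \Theta(x^{\ell+1},p,\beta^\ell)+\tfrac1{2\gamma_1}\|p-p^\ell\|^2,\\
\beta^{\ell+1}&=\operatorname*{argmin}_\beta\ \Theta(x^{\ell+1},p^{\ell+1},\beta)+\tfrac1{2\gamma_2}\|\beta-\beta^\ell\|^2.
\end{aligned}\tag{2}$$
We call the parameters *admissible* if $\gamma_0\in(0,1)$, $\gamma_1\in(0,1/\mu_0)$, $\gamma_2>0$, and $(A_\ell)$ is a prescribed sequence of symmetric matrices $A_\ell\succeq\nabla^2f$ with spectra in a fixed compact subset of $(0,\infty)$. The constant $\mu_0\approx0.1136$ comes from [1, Section 4.1], where $g$ is shown to be $\mu$-weakly convex for every $\mu>\mu_0$. The last two subproblems are then strongly convex.

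### 2.3 The KŁ-Property

Let $\partial$ denote the limiting subdifferential.

**Definition 1.** Let $\varphi$ be continuous and concave on $[0,s_0)$, with $\varphi(0)=0$, and $C^1$ with $\varphi'>0$ on $(0,s_0)$. It *desingularises* $\Theta$ at $\bar\zeta$ if
$$\varphi'\big(\Theta(\zeta)-\Theta(\bar\zeta)\big)\operatorname{dist}\big(0,\partial\Theta(\zeta)\big)\ge1\tag{3}$$
for all $\zeta$ near $\bar\zeta$ with $0<\Theta(\zeta)-\Theta(\bar\zeta)<s_0$.

Below, *subanalytic* means globally subanalytic, and *definable* refers to $\mathbb R_{\mathrm{an},\exp}$. We use monotonicity, definable choice, analytic cell decomposition and the following two results.

**Fact 1** ([14, 15]). A proper lower semicontinuous definable function has a desingularising function at every point of its domain.

**Fact 2** (valuation inequality, [16, Section 3]). Let $Y(s)\in\mathbb R^d$ be a definable curve, and let $P_0,\dots,P_d$ be subanalytic functions that do not vanish along it. Then some monomial $\prod_iP_i(Y(s))^{m_i}$, with $m\in\mathbb Z^{d+1}\setminus\{0\}$, has a finite non-zero limit as $s\downarrow0$.

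Equivalently, the field of germs of subanalytic functions of $Y$ has a value group of rational rank at most $d$.

## 3 A Desingularising Function for Every Instance

Fix $\bar\zeta\in\operatorname{dom}\Theta$. The question is local and $\bar p_i>0$, so we may assume $a>0$. Then $g$ is subanalytic on $[a,b]$, and $\Theta$ is definable and continuous on its domain. Let $U$ be the intersection of the domain with a small closed ball centred at $\bar\zeta$. We may assume that $\Theta$ exceeds $\Theta(\bar\zeta)$ somewhere on $U$, since otherwise (3) is vacuous.

For $\zeta\in U$, let $I=\{i:x_i\ne0\}$, and let $\Theta_I$ be the restriction of $\Theta$ to $\{x_i=0\text{ for }i\notin I\}$. Set
$$\operatorname{sl}(\zeta)=\operatorname{dist}(0,\partial\Theta_I(\zeta)),\qquad \kappa(s)=\inf\{\operatorname{sl}(\zeta):\zeta\in U,\ \Theta(\zeta)=\Theta(\bar\zeta)+s\}.$$

**Lemma 1.** *Near $\bar\zeta$ we have $\operatorname{sl}\le\operatorname{dist}(0,\partial\Theta)$. For small $s>0$, the infimum $\kappa(s)$ is attained and positive, and $1/\kappa$ is integrable at $0$.*

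*Proof.* Let $\mathcal J=\Theta-\Theta_0$, a convex semialgebraic function of $(p,\beta)$. Then
$$\operatorname{sl}(\zeta)^2=\sum_{i:\,x_i\ne0}(\partial_{x_i}\Theta_0)^2+\operatorname{dist}\big(-\nabla_{p,\beta}\Theta_0,\partial\mathcal J\big)^2.\tag{4}$$
The map $\nabla_{p,\beta}\Theta_0$ is continuous, also where pixels vanish, and $\partial\mathcal J$ has a closed graph. Hence $\operatorname{sl}$ is lower semicontinuous, and the infimum is attained.

A Fréchet subgradient of $\Theta$ restricts to one of $\Theta_I$, so its norm is at least $\operatorname{sl}$. Lower semicontinuity extends this bound to limiting subgradients. Finally, apply Fact 1 to the finitely many $\Theta_I$ with $I\supset\{i:\bar x_i\neq0\}$. For $U$ small enough, this gives $\kappa>0$ and $1/\kappa\le\sum_I\varphi_I'$. ∎

**Lemma 2.** *There is a definable curve $Y(s)$, with at most $5n$ coordinates, such that $s,\kappa(s),\kappa'(s),\kappa''(s),\dots$ are subanalytic functions of $Y(s)$ for small $s$.*

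*Proof.* Choose a definable curve $\zeta(s)$ attaining $\kappa(s)$. For small $s$, the set $I$ and the signs of the pixels are constant. Let $Y=(\zeta,(l_i,w_i)_{i\in I})$, where the new coordinates are determined by $\Phi(Y)=0$, with
$$\Phi(Y)=\big(l_i-\ln|x_i|,\ \ln w_i-p_i(l_i-\beta_i)\big)_{i\in I}.$$
The partial derivatives of $q$ are $p_iw_i/x_i$, $w_i(l_i-\beta_i)$ and $-p_iw_i$. By (1) and (4), there are subanalytic functions $S$ and $P_0$ that agree with $\Theta-\Theta(\bar\zeta)$ and $\operatorname{sl}$ on $\{\Phi=0\}$. Moreover, $d\Phi$ has rational coefficients.

Let $X$ be a subanalytic set of least dimension containing $Y(s)$ for small $s$. We take it inside the region where $\zeta\in U$, $w_i>0$, and the pixels have the given signs and zeros. By cell decomposition, we may assume that $X$ is an analytic manifold on which $S$ and $P_0$ are analytic and $d\Phi$ has constant rank.

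If a subanalytic subset of $X$ contains the curve, so does its relative interior, because its relative boundary has smaller dimension. Thus any subanalytic condition valid along the curve holds on all of $X$, after replacing $X$ by an open subset.

The level sets of $\Phi$ foliate $X$, and their tangent spaces $W$ form a subanalytic family. Since $S(Y(s))=s$, we have $dS|_W\ne0$ along the curve. The point $Y(s)$ minimises $P_0$ on its leaf subject to $S=s$. Hence $(dP_0\wedge dS)|_W=0$ along the curve. We may assume both properties on $X$.

Suppose that $P_j$ is analytic and subanalytic, with $(dP_j\wedge dS)|_W=0$. Then $dP_j=P_{j+1}\,dS$ on $W$, for an analytic and subanalytic function $P_{j+1}$. Exterior differentiation along the leaves gives $(dP_{j+1}\wedge dS)|_W=0$. By induction, $\kappa^{(j)}(s)=P_j(Y(s))$ for every $j$. ∎

The last step follows Rosenlicht's idea of bounding growth by the rank of a Hardy field [17].

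**Theorem 1.** *For every instance of (1) with $n$ pixels, $\varphi(s)=1/\ln_{5n}(1/s)$ desingularises $\Theta$ at every point of its domain.*

*Proof.* Put $k=5n$ and $L_j=\ln_j(1/s)$. Since $1/\varphi'=sL_1\cdots L_{k-1}L_k^2$, the function $\varphi$ is concave near $0$. By Lemma 1, it suffices to prove $\kappa\ge1/\varphi'$ for small $s$. Suppose that this fails. Definable germs are comparable, and $1/(sL_1\cdots L_k)$ is not integrable. Hence, for small $s$,
$$sL_1\cdots L_k\le\kappa\le sL_1\cdots L_{k-1}L_k^2.$$

We construct $a_1,\dots,a_k$ in the differential field $\mathbb R(s,\kappa,\kappa',\dots)$. Given $a_i\sim L_i$ for $i<j$, let $B=\kappa/(sa_1\cdots a_{j-1})$. If $j<k$, then $\ln B\sim L_{j+1}$. The ratio of the derivatives has a limit by definability, so l'Hôpital's rule gives $B'/B\sim-1/(sL_1\cdots L_j)$. We set
$$a_j=-\frac{B}{B'\,sa_1\cdots a_{j-1}}\sim L_j.$$
If $j=k$, we set $a_k=B$, which lies between $L_k/2$ and $2L_k^2$.

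No non-trivial monomial in the $5n+1$ germs $s,a_1,\dots,a_k$ has a finite non-zero limit. This contradicts Lemma 2 and Fact 2. ∎

## 4 Instances Requiring $k$ Logarithms

**Assumption 1.** We have $a<1<b$, $\lambda_1\ge1$ and $\lambda_2\ge\lambda_*$. The constant $\lambda_*$ is fixed in Lemma 4 and depends only on $\lambda_1$ and $b$. The parameters $\sigma,\sigma_\beta>0$ and $\mu_\beta$ are arbitrary.

### 4.1 A System of Entropy Equations

Let $\eta(x)=x\ln x$, with $\eta(0)=0$, and fix $k\ge1$. The unknowns are $t=v_0$, the triples $(s_j,v_j,w_j)$ for $1\le j\le k$, and $z,z_1,z_2$. Consider the equations
$$\begin{aligned}
\eta(1+v_{j-1})+\eta(1-s_j)&=0,&&\text{(5a)}\\
\eta(v_j)+\eta(1+w_j)&=0,&&\text{(5b)}\\
\eta(1+v_{j-1}+w_j)+\eta(1-s_j)+\eta(v_j)+\eta(1-v_j)&=0,&&\text{(5c)}\\
\eta(1+v_k)+\eta(1-v_k)+\eta(1-z)&=0,&&\text{(5d)}\\
\eta(1+z_1)+\eta(\tfrac12+z_2)&=\eta(\tfrac12),&&\text{(5e)}
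\end{aligned}$$
where the first three are imposed for each $j$. The left-hand sides contain $8k+5$ arguments of $\eta$. A last equation, (5f), requires their sum to equal its value at the origin. There are $3k+3$ equations in $3k+4$ unknowns.

**Lemma 3.** *System (5) has a definable analytic curve of solutions, parametrised by small $t>0$, which tends to the origin and has bounded derivative. With $\rho=v_k$ and $L=\ln(1/\rho)$, it satisfies*
$$v_0>\dots>v_k>0,\qquad t\sim\frac1{\ln_k(1/\rho)},\qquad z\sim\rho^2,\qquad 0<\frac{d\rho}{dt}\le2L^2\rho.$$
*Along it, the Jacobian determinant with respect to the unknowns other than $t$ has modulus at least $cL^{-k}$, for some $c>0$.*

*Proof.* Equation (5a) gives $s_j$ as an analytic function of $v_{j-1}$. Write $(\tau,v,w)=(v_{j-1},v_j,w_j)$ and $l=\ln(1/v)$. For small $v>0$, equation (5b) gives $w=vl(1+O(vl))$. Subtracting (5a) and (5b) from (5c) leaves
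$$\pi(\tau,w)+\eta(1-v)=0,\qquad \pi(\tau,w)=\int_0^\tau\!\!\int_0^w\frac{dw'\,d\tau'}{1+\tau'+w'}.\tag{6}$$
The function $\pi/w$ is analytic near the origin and equals $\ln(1+\tau)+O(w)$. Therefore (6) has a unique small solution $\tau$, and $\ln(1+\tau)=1/l+O(vl)$. In particular, $v_{j-1}\sim1/\ln(1/v_j)$.

The Jacobian of (5b) and (6) with respect to $(v,w)$ is
$$\begin{pmatrix}1-l&1+O(vl)\\-1+O(v)&1/l+O(vl)\end{pmatrix},$$
with determinant $1/l+O(vl^2)$. Since $\partial_\tau\pi\sim vl$, Cramer's rule gives $dv/d\tau\sim vl^2$ and $dw/d\tau\sim vl^3$.

Starting from $v_k=\rho$, we obtain $v_{k-1},\dots,v_0$ in turn, and we may take $t$ as the parameter. Equation (5d) gives $z\sim\rho^2$, analytic in $\rho$. Equations (5e) and (5f) give $(z_1,z_2)$ analytically in the other unknowns, because their determinant at the origin is $\ln2$. After the row operations above, the full Jacobian is block triangular. All the claims follow. ∎

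### 4.2 Image Layout

We first define a point $\bar\zeta=(\bar x,\bar p,\bar\beta)$ on an image with one row.

Each of the $8k+5$ arguments in (5) becomes an *active* pixel. Its value $\bar x_i\in\{0,\frac12,1\}$ is that of the argument at the origin. For each of the $3k+2$ entropy equations, we place its active pixels consecutively and add one *passive* pixel at each end. This forms a *cluster*, on which $\bar p=1$.

Let $\psi$ be the digamma function. We have $g'(1)=-\psi(2)=-0.42\ldots$ and $g''(1)=2\psi(2)+\psi'(2)>0$. Fix $p_*\in(1,b)$ with $g'(p_*)<-1/3$ and $g''(p_*)>0$, and let $\nu=\lceil3\lambda_1\rceil$. Between consecutive clusters we insert a *separator* of $2\nu$ passive pixels. At each end of the row we add a separator of $\nu$ passive pixels. On separators, $\bar p=p_*$. Clusters and separators are the *segments*, and
$$n=8k+5+(2\nu+2)(3k+2).\tag{7}$$

Put $F_i=\bar x_i^{\bar p_i}\ln\bar x_i+g'(\bar p_i)$. A suitable $\bar x_i\ge1$ gives $F_i$ any prescribed value in $[g'(\bar p_i),\infty)$. We choose the passive values as follows.

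- On separators, $F_i=-\lambda_1/\nu$.
- In a cluster, the active $F_i$ are negative, with sum $-D$ for some $D<2$. Both passive pixels of the cluster receive $F_i=\lambda_1+D/2$.

Take $\bar\beta$ constant, and such that the numbers
$$G_i=1+(\bar\beta-\mu_\beta)/\sigma_\beta^2-\bar p_i\bar x_i^{\bar p_i}$$
sum to zero. All pixel values are understood in units of $e^{\bar\beta}$, and from now on $\beta$ is measured from $\bar\beta$. This change of variables preserves the form of (1) and (2), with $\mu_\beta$ shifted and $K,A_\ell$ rescaled. It changes norms by bounded factors. In these variables,
$$\nabla_p\Theta_0(\bar\zeta)=F,\qquad \nabla_\beta\Theta_0(\bar\zeta)=G.$$

Let $\mathcal S$ be the subspace on which $p$ is constant on each segment and $\beta$ is constant. Let $\theta$ be the restriction of $\Theta-\Theta(\bar\zeta)$ to $\mathcal S$.

**Lemma 4.** *There is $\lambda_*$, depending only on $\lambda_1$ and $b$, such that the following holds for $\lambda_2\ge\lambda_*$ and $\zeta\in\mathcal S$ near $\bar\zeta$.*

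*i) If $F'$ is close to $F$ and has the same sum on every segment, then $-F'\in\lambda_1\partial\mathrm{TV}(p)$.*

*ii) If $G'$ is close to $G$ and has zero sum, then $-G'\in\lambda_2\partial\mathrm{TV}(\beta)$.*

*iii) If all pixels of $\zeta$ are positive, then $\nabla\theta(\zeta)\in\partial\Theta(\zeta)$.*

*Proof.* The inclusion in i) means that $F'$ has zero sum and that $\sum_{j\le i}F'_j\in\lambda_1\partial|\cdot|(p_{i+1}-p_i)$ for $i<n$. By construction, $F$ has zero sum. Its partial sums equal $-\lambda_1$ at downward jumps and $\lambda_1$ at upward jumps. Inside the segments they lie in $(-\lambda_1,\lambda_1)$; in a cluster they stay in $[-D/2,D/2]$. These properties persist for $F'$.

Order the clusters by $j$, with (5d) and (5e) last. The row then consists of $k$ identical stretches and a bounded number of other pixels. Since $G$ has zero sum, its sum over one stretch is $O(1/k)$. Its partial sums are thus bounded independently of $k$. Any larger constant $\lambda_*$ gives ii).

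On $\mathcal S$ near $\bar\zeta$, the TV terms equal $-\langle F,p\rangle$ up to a constant. Hence i) and ii) apply to $F'=\nabla_p\Theta_0-\nabla_p\theta$ and $G'=\nabla_\beta\Theta_0-\nabla_\beta\theta$. This gives iii). ∎

### 4.3 Observation Model

The arguments in (5) depend affinely and injectively on the unknowns. On the space of active pixels, we may therefore use affine coordinates consisting of the unknowns and a vector $\Lambda$ that vanishes exactly on the image of this map. We choose them so that $1+t$ is the first pixel of (5a) for $j=1$, and $1-z$ is the last pixel of (5d).

Let $m$ be the sum of $x_i-\bar x_i$ over all active pixels. Let $e$ list, cluster by cluster, the sums of $\eta(x_i)-\eta(\bar x_i)$ over active pixels. System (5) then reads $(\Lambda,m,e)=0$. Up to an additive constant, define
$$f(x)=\tfrac12\|\Lambda\|^2+\tfrac M2m^2-m+\tfrac\varepsilon2z^2+\sum_{i\text{ passive}}\Big(\tfrac{M'}2(x_i-\bar x_i)^2-\bar p_i\bar x_i^{\bar p_i-1}x_i\Big),\tag{8}$$
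with $M,M',\varepsilon>0$ to be chosen. Completing squares writes (8) as $\|y-Kx\|^2/(2\sigma^2)$. This defines $K$ and $y$.

Let $\xi$ collect the deviations from $\bar\zeta$ of the passive pixels, the segment exponents and the common value $\beta$. Let $u$ be the part of $\xi$ formed by the cluster exponents. For positive pixels, expansion to first order in $\xi$ gives
$$\theta=\tfrac12\|\Lambda\|^2+\tfrac M2m^2+\langle u,e\rangle-\beta m+\tfrac\varepsilon2z^2+R,\tag{9}$$
where $R$ is the Taylor remainder. Indeed, the term $-m$ in (8) cancels the variation of $q$ at $\xi=0$. The constant parts of the first derivatives vanish by the choice of $F$, $G$ and the passive terms of (8).

Let $H=\nabla_\xi^2R(\bar\zeta)$ and $r=(\Lambda,m,e,\xi)$. Define a symmetric matrix $Q$, independent of $\varepsilon$, by
$$\langle Qr,r\rangle=\|\Lambda\|^2+Mm^2+2\langle u,e\rangle-2\beta m+\langle H\xi,\xi\rangle.$$

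**Lemma 5.** *The constants $M,M'$ can be chosen so that $Q$ is invertible.*

*Proof.* The block of $H$ for the separator exponents is diagonal and positive, since $g''(p_*)>0$. For large $M'$, the block for these exponents and the passive pixels together is positive definite.

If $Qr=0$, the rows of $\Lambda$, $e$ and $m$ give $\Lambda=0$, $u=0$ and $m=\beta/M$. Eliminating the positive definite block turns the row of $\beta$ into $(h_0-1/M)\beta=0$, with $h_0$ independent of $M$. Choose $1/M\ne h_0$. Then $\xi=0$ and $m=0$, and the rows of $u$ give $e=0$. ∎

Let $E$ be the sum of the negative eigenspaces of $Q$, and let $\Pi$ be the orthogonal projection onto $E$. The term $\langle u,e\rangle$ shows that $E\ne\{0\}$.

### 4.4 Estimates Near the Curve

Let $\chi(t)\in\mathcal S$ be the curve of Lemma 3, with $\Lambda=0$ and $\xi=0$. For $\zeta\in\mathcal S$ with coordinate $t$, put $h=\zeta-\chi(t)$, $\rho=\rho(t)$ and $L=L(t)$. Define the tubes
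$$\mathcal T_\alpha=\{\zeta\in\mathcal S:0<t<t_1,\ \|h\|<\rho^\alpha\}.$$
A *slice* is a subset on which $t$ is constant. We write $\nabla_h$ for the gradient along slices, $J$ for the differential of $r$ along slices, and $J_t$ for its value at $\chi(t)$.

The constants $c,C>0$ may change from line to line, and do not depend on $t$ or on the iteration number. The constants $c_0,C_0>0$ do not depend on $\varepsilon$ either. The symbol $o(\cdot)$ refers to $t\downarrow0$. We repeatedly use that $L^C\rho^\alpha\to0$ for every $\alpha>0$.

**Lemma 6.** *For small $\varepsilon$, and then small $t_1$, the following statements hold in $\mathcal T_{3/2}$.*

*i) $\|\nabla^2\theta\|\le CL$, $\ \|\nabla\theta\|\le CL(\|h\|+\rho^2)$ and $\ \|h\|\le L^C(\|\nabla\theta\|+\rho^2)$.*

*ii) At every point, either $\frac\varepsilon4\rho^4\le\theta\le\varepsilon\rho^4$ or $\|\nabla_h\theta\|\ge L^{-C}\rho^2$.*

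*iii) Every slice contains a point where $\nabla_h\theta=0$.*

*iv) If $\theta<0$, then $\Pi r\ne0$.*

*v) Let $\omega\in E$ with $\|\omega\|\le\rho^2$. The point $\chi(t)+J_t^{-1}\omega$ lies in $\mathcal T_{7/4}$. There, $\|r-\omega\|\le\|\omega\|/2$ and $\theta\le2\varepsilon\rho^4$. Moreover, $\theta<0$ if $\|\omega\|=\rho^2$.*

*Proof.* All pixels in the tube are at least $\rho/2$. Hence $\|J\|\le CL$ and $\|J-J_t\|\le C\rho^{1/2}$. The determinant bound of Lemma 3 gives
$$\|J^{-1}\|\le L^C,\qquad r=J_th+o(\|J_th\|).\tag{10}$$
Thus $r$ is a system of local coordinates on each slice. We write $\partial_r$ for the gradient in these coordinates.

Let $x',x'',1-z$ be the pixels of (5d), and let $e_*$ be the corresponding component of $e$. At these pixels $\eta'=1+O(\rho)$, so
$$dz=d(x'+x'')-de_*+O(\rho)\,dx.$$
Since $x'+x''-2$ is linear in $\Lambda$, (10) yields
$$\|\partial_rz\|\le C_0,\qquad |z-\rho^2|\le C_0\|r\|+o(\rho^2).\tag{11}$$

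The matrix $\nabla_\xi^2R$ is continuous at $\bar\zeta$. The gradient of $R$ in the active pixels is $O(L^2\|\xi\|^2)$, which remains $o(\|\xi\|)$ after multiplication by $L^C$. The matrix $J$ is block diagonal and acts as the identity on $\xi$. Hence (9) gives
$$\theta=\tfrac12\langle Qr,r\rangle+\tfrac\varepsilon2z^2+o(\|r\|^2),\qquad \partial_r\theta=Qr+\varepsilon z\,\partial_rz+o(\|r\|).\tag{12}$$
For small $\varepsilon$, it follows from Lemma 5 and (11) that
$$\|r\|\le C_0\big(\|\partial_r\theta\|+\varepsilon\rho^2\big).\tag{13}$$

i) At an active pixel $|p_i-1|\le\rho^{3/2}$, so $\partial_{x_i}^2q=O(\rho^{1/2})$. All other second derivatives are $O(L)$. Also $\nabla\theta(\chi(t))=\varepsilon z\nabla z=O(\rho^2)$. This proves the first two bounds. The third follows from (10) and (13).

ii) If $\|\partial_r\theta\|\le\varepsilon\rho^2$, then $\|r\|\le C_0\varepsilon\rho^2$. By (11) and (12), $|\theta-\frac\varepsilon2\rho^4|\le C_0\varepsilon^2\rho^4$. Otherwise, (10) gives the second alternative.

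iii) By (10)–(12), the map $\omega\mapsto\omega-Q^{-1}\partial_r\theta(\chi(t)+J_t^{-1}\omega)$ sends the ball of radius $\rho^2$ into the ball of radius $C_0\varepsilon\rho^2$. Brouwer's theorem gives a fixed point.

iv) If $\Pi r=0$, then $\langle Qr,r\rangle\ge c_0\|r\|^2$, and (12) gives $\theta\ge0$.

v) Here $\|h\|\le L^C\rho^2$ and $r=\omega+o(\|\omega\|)$. By (11) and (12), $\theta\le2\varepsilon\rho^4-c_0\|\omega\|^2$ for small $\varepsilon$. ∎

We fix such an $\varepsilon$, which completes the instance. Since $\nabla\theta(\chi(t))\to0$, Lemma 4 iii) shows that $\bar\zeta$ is critical. By Lemma 6, $\theta$ takes both signs arbitrarily close to $\bar\zeta$, so this point is a saddle. We now integrate (3) along a curve, as in the talweg arguments of [14, 18].

**Theorem 2.** *Under Assumption 1, for every $k\ge1$, there are $K$ and $y$ on a row of $n$ pixels, with $n$ given by (7), and a saddle point $\bar\zeta$ of (1) with the following property. There is $c>0$ such that every desingularising function at $\bar\zeta$ satisfies*
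$$\varphi(s)\ge\frac{c}{\ln_k(1/s)}\qquad\text{for all small }s>0.$$

*Proof.* By Lemma 6 iii) and definable choice, there is a curve $\tilde\chi(t)$, of class $C^1$ for small $t$, which lies in the slice $t$ and on which $\nabla_h\theta=0$. Put $V=\theta\circ\tilde\chi$. By Lemma 6 ii), $0<V\le\varepsilon\rho^4$, so $V$ is increasing near $0$.

Only the $t$-component of $\nabla\theta(\tilde\chi(t))$ can be non-zero, and it equals $V'(t)$. Lemma 4 iii) and (3) give $(\varphi\circ V)'\ge1$. Therefore
$$\varphi(V(t))\ge t\ge\frac1{2\ln_k(1/\rho)}\ge\frac1{2\ln_k(1/V(t))}.$$
Returning to the original units changes only the constant. ∎

## 5 Convergence Analysis of P-SASL-PAM

We fix admissible parameters and reduce $t_1$ when needed. Define
$$\mathcal U=\mathcal T_{5/3}\cap\{t<t_1/2\},\qquad \mathcal N=\mathcal T_{7/4}\cap\{t<t_1/3,\ \theta\le2\varepsilon\rho^4\}.$$
Let $\zeta^+$ be the result of one iteration (2) from $\zeta$, and let $d=\|\zeta^+-\zeta\|$.

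**Lemma 7.** *For $\zeta\in\mathcal U$, the three subproblems have unique solutions, which depend continuously on $\zeta$. The broken line formed by the three updates lies in $\mathcal T_{3/2}$, and $\theta$ is non-increasing along it. Moreover,*
$$\theta(\zeta)-\theta(\zeta^+)\ge cd^2,\qquad d\le L^C\|\nabla\theta(\zeta)\|,\qquad\|\nabla\theta(\zeta)\|\le CLd.\tag{14}$$

*Proof.* By Lemma 3, a displacement within $\mathcal S$ of size $L^C\rho^{5/3}$ stays in $\mathcal T_{3/2}$ and changes $\rho$ by a factor $1+o(1)$.

*Update of $x$.* Let $\Psi$ be the objective of the subproblem, and let $\bar\Psi$ be the same function with $(p,\beta)$ replaced by $(\bar p,0)$. Since $\bar p\ge1$, the function $\bar\Psi$ is strongly convex. Lemma 6 i) gives $\|\nabla\bar\Psi(x)\|\le CL\rho^{5/3}$. Since $q\ge0$, the minimisers of $\Psi$ lie in a fixed bounded set.

Consider the derivatives of $|s|^{p_i}e^{-p_i\beta_i}$ with respect to $p_i$ and $\beta_i$, for parameters between $(\bar p,0)$ and $(p,\beta)$. As functions of $s$, they are $CL$-Lipschitz on $\rho/4\le|s|\le C$, and they are $O(L\rho)$ on $|s|\le\rho/4$. As $x_i\ge\rho/2$, we obtain on the bounded set
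$$\big|(\Psi-\bar\Psi)(x')-(\Psi-\bar\Psi)(x)\big|\le CL\rho^{5/3}\|x'-x\|.$$
Thus every global minimiser of $\Psi$ lies within $CL\rho^{5/3}$ of $x$. On that ball $\nabla_x^2q\succeq-C\rho^{1/2}\mathrm I$, so $\Psi$ is smooth and strongly convex. The minimiser is unique, and $\|x^+-x\|\le C\|\nabla\theta(\zeta)\|$.

*Updates of $p$ and $\beta$.* First minimise the $p$-objective over maps that are constant on each segment. By strong convexity, the solution $p^+$ is within $C\|\nabla\theta(x^+,p,\beta)\|$ of $p$. It is therefore interior to the box. Its optimality condition says that
$$F'=\nabla_p\Theta_0(x^+,p^+,\beta)+(p^+-p)/\gamma_1$$
has the same segment sums as $F$. This vector is close to $F$, so Lemma 4 i) shows that $p^+$ solves the unrestricted convex subproblem. The same argument, with Lemma 4 ii), applies to $\beta$.

*Conclusion.* Uniqueness and boundedness of the minimisers give continuity. Along each update, the subproblem objective is convex and is minimised at the endpoint, so it is non-increasing. Up to a constant, it equals $\theta$ plus a uniformly positive definite quadratic form in the displacement. For the first update, the matrix of this form is $\frac12(A_\ell/\gamma_0-\nabla^2f)$. This proves monotonicity and the first bound in (14).

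The second bound follows from the step estimates above and $\|\nabla^2\theta\|\le CL$. For the third, optimality makes each block gradient $O(d)$ just after its update, and we apply the Hessian bound again. ∎

**Lemma 8.** *There is $\theta_*>0$ with the following property. If $\zeta\in\mathcal N$, $\theta(\zeta)\le\theta_*$ and $\theta(\zeta^+)\ge0$, then*
$$\zeta^+\in\mathcal N,\qquad d\le C\rho^2,\qquad\theta(\zeta)\ge\rho^5.$$

*Proof.* By (14), $cd^2\le\theta(\zeta)\le2\varepsilon\rho^4$. Lemma 6 i) and (14) then give $\|h\|\le L^C\rho^2$. By Lemma 3, the quantities attached to $\zeta^+$ satisfy
$$\|h_+\|\le L^C\rho^2<\rho_+^{7/4},\qquad|\rho_+^4-\rho^4|\le L^C\rho^6.$$
By Lemma 6 ii) and (14), either $\frac\varepsilon4\rho^4\le\theta(\zeta)\le\varepsilon\rho^4$, or $\theta(\zeta)-\theta(\zeta^+)\ge L^{-C}\rho^4$. In both cases $\theta(\zeta^+)\le2\varepsilon\rho_+^4$ and $\theta(\zeta)\ge\rho^5$. Finally, $\rho\le\theta_*^{1/5}$ forces $t_+<t_1/3$ when $\theta_*$ is small. ∎

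To find a sequence that never drops below the critical level, we use a discrete form of Ważewski's retraction principle [19].

**Theorem 3.** *Consider the instance of Theorem 2 and any admissible parameters. There is an initial point from which all subproblems in (2) have unique solutions and, for some $c,C>0$ and all large $\ell$,*
$$\frac c{\ln_k\ell}\le\|\zeta^\ell-\bar\zeta\|\le\frac C{\ln_k\ell}.$$

*Proof.* Choose $t_0<t_1/3$ with $2\varepsilon\rho(t_0)^4\le\theta_*$. Let $\mathcal B$ be the closed ball of radius $\rho(t_0)^2$ in $E$. For $\omega\in\mathcal B$, start at $\zeta^0=\chi(t_0)+J_{t_0}^{-1}\omega$. This point lies in $\mathcal N$ by Lemma 6 v). Interpolate the iterates by the broken lines of Lemma 7, giving each update a time $1/3$. We obtain a path $\zeta_\omega(s)$ with $\zeta_\omega(\ell)=\zeta^\ell$.

Suppose that every such sequence reaches $\{\theta<0\}$. By Lemma 8, its earlier iterates lie in $\mathcal N$. The first iterate with $\theta<0$ lies in $\mathcal U$, because a step from $\mathcal N$ has length at most $L^C\rho^{7/4}$.

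Call $s\ge0$ an *exit time* for $\omega$ if $\zeta^\ell\in\mathcal U$ for all integers $\ell\le s$ and $\theta(\zeta_\omega(s))<0$. By Lemma 7, the exit times of each $\omega$ form a non-empty interval, and each of them remains an exit time for nearby $\omega$. On $\partial\mathcal B$, the time $0$ is an exit time. A partition of unity therefore gives a continuous choice of exit time $s(\omega)$ that vanishes on $\partial\mathcal B$.

The map $\omega\mapsto\Pi r(\zeta_\omega(s(\omega)))$ is continuous from $\mathcal B$ to $E$. It has no zero, by Lemma 6 iv). On $\partial\mathcal B$ it is within $\|\omega\|/2$ of $\omega$, by Lemma 6 v). This contradicts Brouwer's theorem.

Hence some sequence has $\theta_\ell:=\theta(\zeta^\ell)\ge0$ for all $\ell$. By Lemma 8, it stays in $\mathcal N$, with
$$\rho_\ell^5\le\theta_\ell\le2\varepsilon\rho_\ell^4,\qquad d_\ell\le C\rho_\ell^2.$$
Lemma 3 gives $|1/\rho_{\ell+1}-1/\rho_\ell|\le CL_\ell^2\rho_\ell\le1$. Thus $\rho_\ell\ge1/(\ell+C)$.

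In the other direction, Theorem 1 and Lemma 4 iii) give $\|\nabla\theta(\zeta^\ell)\|\ge\theta_\ell$. By (14),
$$\theta_\ell-\theta_{\ell+1}\ge cL_\ell^{-2}\theta_\ell^2\ge\theta_\ell^3.$$
Therefore $\theta_\ell=O(\ell^{-1/2})$ and $\rho_\ell=O(\ell^{-1/10})$.

It follows that $\ln(1/\rho_\ell)$ has the order of $\ln\ell$, so $t_\ell$ has the order of $1/\ln_k\ell$. Finally, $t_\ell\le\|\zeta^\ell-\bar\zeta\|\le Ct_\ell$, since $\chi'$ is bounded and $\|h\|\le\rho\le t$. ∎

**Remark 1.** The implementation in [1] replaces $|x_i|$ by $\sqrt{x_i^2+\delta_1^2}-\delta_2$, with $0<\delta_2<\delta_1$. Near any point of its domain, the smoothed objective is the sum of an analytic function and a convex semialgebraic function that is continuous on its closed domain. It therefore has a KŁ exponent [20], and Theorem 2 does not apply to it. The smoothing, introduced in [1] to make the coupling differentiable, thus also restores a power-type KŁ inequality.

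## 6 Conclusions

For the unsmoothed model (1), the KŁ property cannot be strengthened to a KŁ exponent, nor to a bound with any fixed number of logarithms. With $\lambda_1=1$ and under Assumption 1, the worst-case number of logarithms on $n=32k+21$ pixels lies between $(n-21)/32$ and $5n$. On the constructed instances, exact P-SASL-PAM can need a number of iterations that is a tower of $k$ exponentials in the inverse accuracy.

The lower bounds use a purpose-built operator, a saddle point and a specially chosen initial point. They make no claim about local minimisers or random initialisation. Theorem 1 concerns the objective, and we have not derived from it a rate for every sequence generated by (2). We do not know whether (1) always has a KŁ exponent at its local minimisers.
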